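# Root-n confidence intervals for the high dimensional population lasso at almost all penalty weights

Claude

*Autonomous unpublished manuscript*

**Summary.** The population lasso parameter minimizes expected squared error plus an $L_1$-penalty. Its definition needs neither a linear model nor sparsity, and confidence intervals for it are available in fixed dimension. We study the high dimensional problem. For each fixed choice of penalty weights of order $\lambda$, a single coefficient cannot be estimated uniformly at a rate faster than $\{\lambda^2n\log(1/\lambda)\}^{-1/2}$. Exchanging the quantifiers changes the answer. For every sub-Gaussian distribution with a well-conditioned design, and for almost all weights close to equal weights, we construct intervals of length $O(n^{-1/2})$. Their variance is the one that is obtained in fixed dimension when the active set is known. This holds for $\lambda$ down to order $n^{\epsilon}\{\log(np)/n\}^{1/2}$, with no condition on sparsity, signal strength or strict complementarity. Neither the range of $\lambda$ nor the size of the perturbation of the weights can be improved by a power of $n$. The main step is an exact identity in law between a perturbed lasso problem and a smooth equation.

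*Keywords*: Confidence intervals; Lasso; Minimax rate; Normal map; Random design; Strict complementarity

## 1. Introduction

Inference after the lasso requires a target. Lu *et al.* (2017) proposed the solution of the population problem, which we write with one penalty weight for each variable:

$$\min_{\beta\in\mathbb R^p}\Big\{\tfrac12E(Y-X^T\beta)^2+\sum_{j=1}^p\lambda_j|\beta_j|\Big\}.\tag{1}$$

For equal weights $\lambda_j=\lambda$ and fixed $p$, they derived confidence intervals from a normal map formulation, and they raised the question of a high dimensional theory. In high dimensions $\lambda$ tends to 0. For a well-conditioned design the solution of problem (1) has $O(\lambda^{-2})$ non-zero coefficients, and it can have that many. Near the customary level $\lambda\asymp\{\log(p)/n\}^{1/2}$, the target can therefore have almost as many non-zero coefficients as there are observations.

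Three lines of work bear on this question.

(a) *Debiasing for a true coefficient* (Zhang and Zhang, 2014; van de Geer *et al.*, 2014). Root-$n$ intervals are available at sparsity $o(\sqrt n/\log p)$. With an unknown design this order cannot be improved (Cai and Guo, 2017).

(b) *Inference for penalized population minimizers.* Yu *et al.* (2020) treated general penalties in fixed dimension. Voorman *et al.* (2014) and Zhao *et al.* (2021) allowed large $p$, under conditions that make the selected set asymptotically deterministic. Van de Geer (2018) bounded the prediction distance between the sample and population solutions. Takatsu and Kuchibhotla (2025) gave honest sets for the whole solution of a stochastic program in any dimension, with diameters governed by the error of the whole vector.

(c) *Higher order bias correction* (Robins *et al.*, 2008; Zhou *et al.*, 2021; Koltchinskii and Li, 2023; Chang and Kuchibhotla, 2026). These methods reach the root-$n$ rate for smooth functionals, including least squares projections, in dimensions close to $n$. The solution of problem (1), however, is not differentiable.

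We first show that the lack of differentiability is costly. Whatever weights are fixed, no root-$n$ interval is valid for all distributions once $\lambda\to0$ (theorem 2).

Our main result is that each distribution is difficult for only a few weights (theorem 1). Draw $\lambda_j=\lambda+\omega_j$, where the $\omega_j$ are small and independent of the data. For every distribution in a nonparametric class, and for all weights outside a set of vanishing probability, one procedure gives asymptotically normal root-$n$ inference for the exact solution of problem (1). The perturbation can be as small as $n^{-1/2+\epsilon}$. The target is then an ordinary population lasso after a slight change in the units of the covariates.

Random weights were used by Meinshausen and Bühlmann (2010) for variable selection, and random linear terms by Tian and Taylor (2018) for selective inference. In fixed dimension, a generic perturbation restores strict complementarity (Spingarn and Rockafellar, 1979). That mechanism is not available here. Suppose that $E[XX^T]=I$ and that $E[X_jY]=\lambda$ for $\lambda^{-2}$ indices. Take $\lambda=n^{-1/2+2\epsilon}$ and perturbations of size $n^{-1/2+\epsilon}$. About $n^{1-5\epsilon}$ coordinates still lie within $n^{-1/2}$ of their thresholds, so the active set cannot be learned.

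Our method has three steps. First, the target is shown to change by $o(n^{-1/2})$ when it is averaged over a partial resampling of the weights. Next, the resampled problem is replaced by a smooth equation whose solution has exactly the same law. Finally, that solution is estimated with negligible bias.

Section 2 gives the assumptions and the transformations, Section 3 constructs the intervals and Section 4 gives the lower bounds. Section 5 is a discussion, and Appendix A contains the proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the maximum norm and $\circ$ for the coordinatewise product. The standard normal distribution function and density are $\Phi$ and $\phi$. Constants $C$ and $c$ depend only on the numbers $\mu$, $L$ and $\epsilon$ introduced below, and $n$ is taken to be large in terms of these numbers. The notation $x\prec y$ means $x\le C(\log n)^Cy$. A vector in $\mathbb R^J$ is identified with its extension by 0s to $\mathbb R^p$.

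## 2. Problem transformations

### 2.1. The normal map formulation

We observe $n$ independent copies of $(X,Y)$, whose law is $P$. Put $\Sigma=E[XX^T]$, $\gamma=E[XY]$ and $M=I-\Sigma$.

*Assumption 1.* For constants $\mu\in(0,1)$ and $L$,

(a) $\|M\|\le\mu$;

(b) the sub-Gaussian norms of $Y$, and of $u^TX$ for every unit vector $u$, are at most $L$;

(c) $\operatorname{var}(Y\mid X)\ge L^{-2}$.

Part (a) holds for any design with a bounded condition number, after a common rescaling of the covariates. Part (c) is used only for studentization.

*Assumption 2.* The weights are $\lambda_j=|\lambda+\omega_j|$, where $\omega\sim\mathcal N(0,\eta^2I_p)$ is known and independent of the data. For a fixed $\epsilon\in(0,\frac12)$,

$$n^{-1/2+\epsilon}\le\eta\le\frac{(1-\mu)\lambda}{100\sqrt{\log(np)}},\qquad\lambda\le1 .$$

Let $S_\kappa(x)=\operatorname{sgn}(x)(|x|-\kappa)_+$. The solution $\beta$ of problem (1) is characterized by

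$$z=M\beta+\gamma,\qquad\beta_j=S_{\lambda_j}(z_j).\tag{2}$$

Eliminating $\beta$ gives the normal map equation for $z$. It is the fixed point equation of a contraction, and $\|z\|\le\|\gamma\|/(1-\mu)\le C$.

We estimate $\vartheta=v^Tz+w^T\beta$, where $v$ is 0 or a coordinate vector and $\|w\|\le1$. This covers each $z_j$ and every linear combination of coefficients. Let $D=\operatorname{diag}(1\{\beta_j\ne0\})$ and

$$a=(I-DM)^{-1}(v+Dw),\qquad Z_i=a^TX_i(Y_i-X_i^T\beta),\qquad\sigma^2=\operatorname{var}(Z_i\mid\omega).\tag{3}$$

For $v=0$, the vector $a$ equals $\Sigma_{\mathcal A\mathcal A}^{-1}w_{\mathcal A}$ on the active set $\mathcal A$. Thus $\sigma^2$ is the usual sandwich variance for a known active set with known signs.

### 2.2. Conversion of weights to a linear perturbation

Fix $J\subset\{1,\dots,p\}$, and let $M_J$ be the corresponding principal submatrix. For thresholds $\kappa\in[0,\infty)^J$ and $\xi\in\mathbb R^J$, let $\beta^J(\kappa,\xi)$ be the unique $b\in\mathbb R^J$ with

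$$b_j=S_{\kappa_j}\{(Mb+\gamma)_j+\xi_j\},\qquad j\in J.$$

This solution is $(1-\mu)^{-1}$-Lipschitz in $\xi$. Write $\beta^\circ(\xi)=\beta^J(\lambda\mathbf 1,\xi)$ and $z^\circ(\xi)=M\beta^\circ(\xi)+\gamma\in\mathbb R^p$.

Let $\bar z=E[z^\circ(\xi)]$ for $\xi\sim\mathcal N(0,\eta^2I)$, and let $s_j\in\{-1,1\}$ satisfy $s_j\bar z_j\ge0$. Call $\xi$ *typical* if $\|\xi\|_\infty$ and $\|z^\circ(\xi)-\bar z\|_\infty$ are at most $\lambda/16$.

*Lemma 1.* A vector $\xi\sim\mathcal N(0,\eta^2I)$ is typical with probability at least $1-n^{-8}$. If $\xi$ is typical and $\|\delta\|_\infty\le\lambda/16$, then $\beta^\circ(\xi)=\beta^J(\lambda\mathbf 1+\delta,\ \xi+s\circ\delta)$.

From now on $\xi=-s\circ\omega_J$. For $0<h\le\eta/\sqrt2$, put

$$\rho=(1-2h^2/\eta^2)^{1/2},\qquad\kappa_j=|\lambda+\rho\omega_j|,\qquad\xi'=\rho\xi+\Gamma,$$

where $\Gamma\sim\mathcal N(0,2h^2I)$ is independent of $\omega$. The vectors $\xi$ and $\xi'$ have the same law. When both are typical, lemma 1 gives

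$$\beta^J\{(\lambda_j)_{j\in J},0\}=\beta^\circ(\xi),\qquad\beta^J(\kappa,\Gamma)=\beta^\circ(\xi').\tag{4}$$

The signs $s_j$ enter only the analysis.

### 2.3. Conversion to a smooth equation

The next lemma is the basis of the method.

*Lemma 2.* Let $\psi_j$, $j\in J$, be independent random 1-Lipschitz functions on $\mathbb R$, acting coordinatewise, and let $c_0\in\mathbb R^J$. The law of the solution of $b=\psi(M_Jb+c_0)$ depends on these functions only through the laws of the real variables $\psi_j(g)$, for $j\in J$ and fixed $g\in\mathbb R$.

We may therefore couple the values at different points $g$ in any way that keeps the functions 1-Lipschitz. Let $A$ and $B$ be independent standard normal variables. The random function $g\mapsto S_\kappa(g+hA)+hB$ has corners. Define $\psi_\kappa(g;u)$ as the $\Phi(u)$-quantile of its value at $g$. If $U$ is standard normal, then $\psi_\kappa(\cdot\,;U)$ has the same one-point laws, and it is smooth.

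*Lemma 3.* The function $\psi=\psi_\kappa(\cdot\,;u)$ satisfies $0\le\psi'\le1$ and $|\psi(0)|\le\sqrt2h|u|$. If $|u|\le5\sqrt{\log n}$, then $\sup|\psi^{(k)}|\prec h^{1-k}$ for each fixed $k\ge1$, and

$$\big|\psi'(g)-1\{|g|>\kappa\}\big|\le1/n\qquad\text{whenever }\big||g|-\kappa\big|\ge h\log n.$$

Let $R=(I-M_J^2)^{1/2}$, and let $U,\zeta,A,B$ be independent standard normal vectors in $\mathbb R^J$. Our smooth equation is

$$g=M_Jb+\gamma_J+hR\zeta,\qquad b_j=\psi_{\kappa_j}(g_j;U_j).\tag{5}$$

Apply lemma 2 conditionally on $(\omega,\zeta)$, replacing the smooth functions by $S_{\kappa_j}(\cdot+hA_j)+hB_j$. This gives

$$(\omega,\zeta,b)\ \overset d=\ \big(\omega,\ \zeta,\ \beta^J(\kappa,\Gamma)+hB\big),\qquad\Gamma=h(A+M_JB+R\zeta).\tag{6}$$

By the choice of $R$, this $\Gamma$ has law $\mathcal N(0,2h^2I)$, as Section 2.2 requires.

### 2.4. The effect of resampling

Suppose that $v$ is supported in $J$. Put

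$$f(\xi)=v^Tz^\circ(\xi)+w^T\beta^\circ(\xi),\qquad x(\xi)=z^\circ(\xi)_J+\xi .$$

Define $a(\xi)$ by expression (3), with the active set of $\beta^\circ(\xi)$. Let $r(\xi)=M_Ja(\xi)+w_J$.

*Lemma 4.* Let $|J|\le n$, $h=n^{-1/2+\epsilon/4}$ and $\tau=h\log^2n$. Put

$$W=\sum_{j\in J}r_j(\xi)^2\,1\big\{\big||x_j(\xi)|-\lambda\big|\le\tau\big\}.$$

Then $E[W]\prec h/\eta$, and

$$E\big(f(\xi)-E[f(\xi')\mid\xi]\big)^2\prec h^3/\eta\le n^{-1-\epsilon/4}.$$

Thus $h$ can be much larger than the sampling error, while the effect of averaging is much smaller.

## 3. Inference for population lasso parameters

### 3.1. The distribution of the estimator

Sections 3.2 and 3.3 define statistics $\hat\vartheta$ and $\hat\sigma$. They use the data, the weights, the numbers $\lambda,\eta,\epsilon$ and auxiliary random numbers. Their last step uses a fixed set $\mathcal I$ of $n_*=n-O(n/\log n)$ observations. Put $\delta_n=n^{-\epsilon/40}$.

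*Theorem 1.* Suppose that assumption 2 holds and $n\ge n_0(\mu,L,\epsilon)$. For every $P$ satisfying assumption 1 and every $(v,w)$, there is a set $\Omega$ with $\operatorname{Prob}(\omega\in\Omega)\ge1-\delta_n$ such that the following statements hold for each fixed $\omega\in\Omega$.

(a) With probability at least $1-\delta_n$,

$$\Big|\hat\vartheta-\vartheta-\frac1{n_*}\sum_{i\in\mathcal I}(Z_i-E[Z_i])\Big|\le\frac{\delta_n}{\sqrt n},\qquad|\hat\sigma-\sigma|\le\delta_n .$$

(b) If $\vartheta=z_j$, then $c\le\sigma\le C$, and the interval

$$\hat\vartheta\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt{n_*}\tag{7}$$

contains $z_j$ with probability $1-\alpha+O(\delta_n)$. Its image under $S_{\lambda_j}$ has no greater length, and contains $\beta_j$ with at least this probability.

Passing from an interval for $z_j$ to an interval for $\beta_j$ is the device of Lu *et al.* (2017). As in their method, the result can be the singleton $\{0\}$.

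### 3.2. Estimation for smooth equations

Put $T=\lceil\log^2n\rceil$, $K=\lceil8/\epsilon\rceil$, $N=\lfloor n/\log^7n\rfloor$, $q=\lceil10\log n\rceil$ and $\theta=n^{-\epsilon/4}$. The observations outside $\mathcal I$ form $O(T^3)$ blocks of size $N$. A block gives the map

$$G(b)=b+N^{-1}\sum_iX_i(Y_i-X_i^Tb),$$

which has mean $Mb+\gamma$. It also gives the matrix $\hat M=I-N^{-1}\sum_iX_iX_i^T$. Both are restricted to $J$ unless stated otherwise. The map $G_*$ is defined in the same way from $\mathcal I$.

Consider the equation

$$g=M_Jb+\gamma_J+Re,\qquad b=\psi(g),\tag{8}$$

where the vector $e$ and the coordinate functions $\psi_j$ are known. From $2T$ blocks we estimate $Re$ by

$$\Lambda=\sum_{k=0}^T(-1)^k\binom{1/2}{k}\hat M_{2k}\cdots\hat M_1e .$$

A *sampler* is a function of a specified number of blocks. A *draw* is its value on blocks that have not been used before. Some draws are *stored* and become constants in the definition of later samplers. Means and moments of a sampler are always conditional on the stored values.

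Given a sampler $V$, one *round* constructs a new sampler as follows.

(i) Store a draw $u$ of $V$. For independent draws $V_1,\dots,V_K$ of $V$, define

$$\Psi=\sum_{k=0}^K\frac1{k!}\,\psi^{(k)}(u)\circ(V_1-u)\circ\cdots\circ(V_k-u).$$

(ii) Put $V^{(0)}=V_1$. For $t=0,\dots,T-1$, store a draw $u_t$ of the sampler $V^{(t)}$, and define

$$D_t=\operatorname{diag}\Big[\int_0^1\psi'\{u+y(u_t-u)\}\,dy\Big],\qquad V^{(t+1)}=G\{\Psi+D_t(V^{(t)}-V_1)\}+\Lambda .$$

Each application of $G$ has its own block. Within one draw, the same $\Psi$, $V_1$ and $\Lambda$ are used at all steps.

(iii) Return the sampler $V^{(T)}$.

Taylor expansion with independent factors, as in step (i), is a known device; see Koltchinskii and Li (2023). We apply it to the coordinate functions rather than to the solution map. As a result, $u$ needs to be accurate only in the maximum norm.

Start from $V=0$ and perform $K$ rounds. Perform step (i) once more, store a new $\hat M$ and make a final draw of $(V_1,\Psi,\Lambda)$. With $\hat D=\operatorname{diag}\{\psi'(u)\}$, put

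$$\hat a=(I-\hat D\hat M)^{-1}(v+\hat Dw_J),\qquad\check\vartheta=v^TV_1+w^T\Psi+\hat a^T\{G_*(\Psi)+\Lambda-V_1\}.\tag{9}$$

Set $\hat a=0$ if the inverse does not exist.

For a random vector $V$, let

$$\nu(V)=\sup_{\|y\|=1}\big(E|y^T(V-EV)|^q\big)^{1/q}.$$

Also put $\tilde D=\operatorname{diag}\{\psi'(g)\}$, $\tilde a=(I-\tilde DM_J)^{-1}(v+\tilde Dw_J)$ and $\Delta(b)=G_*(b)-M_Jb-\gamma_J$.

*Proposition 1.* Suppose that $|J|\prec n^{1-2\epsilon}$, $h\ge n^{-1/2+\epsilon/4}$ and $\|\psi(0)\|+\|e\|\prec1$. Suppose also that each $\psi_j$ is 1-Lipschitz, with $\sup|\psi_j^{(k)}|\prec h^{1-k}$ for $1\le k\le K+1$. The construction uses $O(T^2)$ blocks, in an order that does not depend on $\psi$ or $e$. With probability at least $1-n^{-8}$, the stored values are such that

(a) the final $\Psi$ satisfies $\|E\Psi-b\|\prec n^{-2}$ and $\nu(\Psi)\prec n^{-1/2}$;

(b) if $\|e\|\prec\theta$, then $\|\hat a-\tilde a\|\prec\theta$ and

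$$E\{\check\vartheta-v^Tg-w^Tb-\tilde a^T\Delta(b)\}^2\prec\theta^2/n .$$

### 3.3. Computation of confidence intervals

*Step 1 (screening).* Let $J_0$ be the support of $v$. For $k=0,\dots,T-1$, form equation (5) on $J_k$, with $h=\eta/\sqrt2$ and new vectors $U$ and $\zeta$. Here $\rho=0$, so $\omega$ is not used. Obtain the final $\Psi$ of Section 3.2 from new blocks, taking $\Psi=0$ if $J_k$ is empty. Compute all $p$ coordinates of $G(\Psi)$ on one more block. Form $J_{k+1}$ by adding to $J_k$ the indices of the $\min(p,\lceil\lambda^{-2}\log n\rceil)$ largest absolute values.

*Step 2 (averaging).* Put $J=J_T$ and $h=n^{-1/2+\epsilon/4}$. Generate $n$ independent pairs $(U,\zeta)$. For each pair, form equation (5) and compute $\check\vartheta$ by expression (9). All replications use one common collection of new blocks. Let $\hat\vartheta$ be the average of the $n$ values.

*Step 3 (studentization).* Take $\hat a$ and $\Psi$ from the first replication. Let $\hat\sigma$ be the sample standard deviation of $\hat a^TX_i(Y_i-X_i^T\Psi)$ over $i\in\mathcal I$. Report interval (7), or its image under $S_{\lambda_j}$.

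## 4. Limits of inference for population lasso parameters

In the next theorem, an estimator $\hat\beta_1$ may use the data, the weights and auxiliary randomness. Probabilities include any randomness in the weights. The supremum is over Gaussian linear models satisfying assumption 1, with $L$ sufficiently large in terms of $\mu$.

*Theorem 2.* Let $n\to\infty$ and $\lambda\to0$. There is a constant $c>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\hat\beta_1}\ \sup_P\ \operatorname{Prob}(|\hat\beta_1-\beta_1|\ge c\,r_n)\ge\tfrac12$$

in each of the following cases.

(a) Here $r_n=\{\lambda^2n\log(1/\lambda)\}^{-1/2}$, with $\lambda\ge\{\log(n)/n\}^{1/2}$ and $p\ge\lambda^{-2}+1$. The weights are $\lambda_j=|\lambda_j^0+\omega_j|$, where the $\lambda_j^0\in[\lambda/2,2\lambda]$ are fixed, $\omega\sim\mathcal N(0,\eta^2I)$ is independent of the data and $0\le\eta\le c\{n\log(1/\lambda)\}^{-1/2}$.

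(b) Here $r_n=1$, with $p\ge n^3$, $\log p=o(n)$ and $\lambda\le c\{\log(p)/n\}^{1/2}$. The weights are independent of the data and lie in $[0,2\lambda]$ with probability tending to 1.

Part (a) with $\eta=0$ excludes uniformly valid root-$n$ intervals at any fixed weights of order $\lambda$, for every coverage level above $\frac12$. With $\eta>0$, it shows that the lower bound on $\eta$ in assumption 2 has the correct exponent. Part (b) does the same for the implied lower bound on $\lambda$.

The two theorems also determine the minimax exponent for equal weights. Let $(\beta^0,z^0)$ solve expression (2) with $\omega=0$. The set $J^0=\{j:|z_j^0|>\lambda/2\}$ has $O(\lambda^{-2})$ elements. If $\|\omega\|_\infty\le\lambda/2$, the contraction property gives

$$(1-\mu)\|\beta-\beta^0\|\le\|\omega_{J^0}\|=O_P(\eta/\lambda).$$

Take $\eta=n^{-1/2+\epsilon}$. For $\lambda$ in the range of assumption 2, theorem 1 then estimates $\beta_j^0$ with error $O_P\{n^\epsilon/(\lambda\sqrt n)\}$. This matches part (a) up to an arbitrarily small power of $n$.

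## 5. Discussion

Without sparsity or a linear model, the population lasso admits root-$n$ inference in high dimensions once its weights are slightly randomized. The randomization need not separate active from inactive variables. Its role is to supply the exact smooth representation (6).

The results have several limitations. The exceptional set of weights depends on $P$, as theorem 2 shows that it must. It also depends on the functional, so we do not claim simultaneous coverage. The procedure must know the perturbation, the design must be well conditioned, and we have omitted the intercept.

The constants grow rapidly as $\epsilon$ decreases, and the block structure was chosen for ease of proof. The construction shows what is attainable, and it has not been tested numerically. Whether $n^\epsilon$ can be replaced by a power of $\log n$ remains open.

## Appendix A: Proofs

### A.1. Proof of lemma 1

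Each coordinate of $\xi$ and of $z^\circ(\xi)-\bar z$ is a centred $\eta/(1-\mu)$-Lipschitz function of a standard normal vector. By Gaussian concentration, $\xi$ fails to be typical with probability at most

$$4p\exp\{-(1-\mu)^2\lambda^2/(512\eta^2)\}\le n^{-8}.$$

For typical $\xi$, the number $x_j=z_j^\circ(\xi)+\xi_j$ satisfies $s_jx_j\ge-\lambda/8$. Hence

$$S_\lambda(x_j)=s_j(s_jx_j-\lambda)_+=S_{\lambda+\delta_j}(x_j+s_j\delta_j).$$

The claim follows from uniqueness of the fixed point. ∎

### A.2. Proof of lemma 2

It suffices to replace one function $\psi_j$ at a time, conditionally on the others. For $y\in\mathbb R$, let $b(y)$ be the vector with $j$th coordinate $y$ that solves all the equations except the $j$th. It exists and is unique by contraction. Put $g(y)=\{M_Jb(y)+c_0\}_j$.

For two values $y$ and $y'$, let $d_0=b(y)-b(y')$. The other functions are 1-Lipschitz, so

$$|g(y)-g(y')|^2+\sum_{k\ne j}d_{0k}^2\le\|M_Jd_0\|^2\le\mu^2\Big(|y-y'|^2+\sum_{k\ne j}d_{0k}^2\Big).$$

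Thus $g$ is $\mu$-Lipschitz and $b(\cdot)$ is continuous. The function $y-\psi_j\{g(y)\}$ is strictly increasing and has a unique root $y^*$. The full solution is $b(y^*)$.

As in the classical treatment of monotone estimating equations (Huber, 1964),

$$\operatorname{Prob}(y^*\le y)=\operatorname{Prob}[\psi_j\{g(y)\}\le y].$$

The functions $g(\cdot)$ and $b(\cdot)$ do not involve $\psi_j$. The law of $b(y^*)$ is therefore determined by the one-point laws of $\psi_j$. ∎

### A.3. Proof of lemma 3

By scaling we may take $h=1$. Put

$$Q(y,g)=\operatorname{Prob}\{S_\kappa(g+A)+B\le y\}=\iint_{S_\kappa(t_1)+t_2\le0}\phi(t_1-g)\,\phi(t_2+y)\,dt_1\,dt_2 .$$

Then $Q\{\psi(g),g\}=\Phi(u)$. Moreover,

$$Q_y=E[\phi\{y-S_\kappa(g+A)\}],\qquad-Q_g=E[\phi\{y-S_\kappa(g+A)\}\,1\{|g+A|>\kappa\}].\tag{10}$$

Hence $\psi$ is smooth and $\psi'=-Q_g/Q_y\in[0,1]$.

The variable $S_\kappa(g+A)+B$ is $\sqrt2$-Lipschitz in $(A,B)$. The Gaussian isoperimetric inequality gives

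$$\Phi^{-1}\{Q(y+\sqrt2t,g)\}\ge\Phi^{-1}\{Q(y,g)\}+t\qquad(t>0).$$

Therefore $Q_y\ge\phi(u)/\sqrt2$ at $y=\psi(g)$, and $\psi$ is $\sqrt2$-Lipschitz in $u$. Symmetry gives $\psi_\kappa(0;0)=0$, which proves the bound on $\psi(0)$.

By the integral formula, a partial derivative of $Q$ of order $k\ge1$ equals $\pm E[H(A,B)1_{\mathcal E}]$. Here $H$ is a product of Hermite polynomials of total degree $k$, and $\mathcal E$ is the event defining $Q$. Since $E[H]=0$, we may replace $\mathcal E$ by its complement. Hölder's inequality with exponent $2+u^2$ bounds the derivative at $y=\psi(g)$ by

$$C(2+u^2)^{k/2}\,\Phi(-|u|)^{1-1/(2+u^2)}\le C(1+|u|)^k\phi(u).$$

Its ratio to $Q_y$ is thus at most $C(1+|u|)^k$. Implicit differentiation expresses $\psi^{(k)}$ as a polynomial in such ratios, which proves the derivative bounds.

Finally, suppose that $||g|-\kappa|\ge\log n$. By expression (10),

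$$|\psi'(g)-1\{|g|>\kappa\}|\le\sqrt2\operatorname{Prob}(|A|\ge\log n)/\phi(u)\le1/n .\qquad∎$$

### A.4. Proof of lemma 4

In this proof all matrices are restricted to $J$. Let $D$ and $D'$ be diagonal with entries in $[0,1]$. Let $a,a'$ be the corresponding vectors in expression (3), and let $r=Ma+w_J$ and $r'=Ma'+w_J$. Since $a=v+Dr$,

$$a'-a=(I-D'M)^{-1}(D'-D)r,\qquad r'-r=M(a'-a).\tag{11}$$

Suppose that $D$ and $D'$ differ only in entry $j$. Then $|r_j'|\le|r_j|/(1-\mu)$. The rank 1 determinant formula also gives $\det(I-MD')\le\det(I-MD)/(1-\mu)$. Both inequalities remain true with $D$ and $D'$ exchanged.

*The bound on $E[W]$.* The inverse of $\xi\mapsto x(\xi)$ is the piecewise affine normal map $F(x)=x-MS_\lambda(x)-\gamma_J$. Hence $x$ has density

$$\pi(x)\propto\exp\{-\|F(x)\|^2/(2\eta^2)\}\det\{I-MD(x)\},\qquad D(x)=\operatorname{diag}(1\{|x_j|>\lambda\}).$$

A similar change of variables was used by Zhou (2014).

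Let $e_j$ be the $j$th coordinate vector. Then $F(x+te_j)-F(x)=te_j-t'Me_j$ for some $|t'|\le|t|$. Let $\mathcal E$ be the event that $\|\xi\|_\infty$ and $\|M\xi\|_\infty$ are at most $\eta\log n$. Its complement has probability at most $n^{-8}$. On $\mathcal E$, for $0\le t\le\eta/\log n$,

$$\|F(x+te_j)\|^2-\|F(x)\|^2\le8\eta^2 .$$

Regard $r$ as a function of $x$. On $\mathcal E$ we obtain

$$r_j(x)^2\pi(x)\le C\,r_j(x+te_j)^2\pi(x+te_j).$$

Integrate this inequality over $\mathcal E\cap\{|x_j-\lambda|\le\tau\}$, and average over $t$:

$$E[r_j^2\,1\{|x_j-\lambda|\le\tau\}1_{\mathcal E}]\le\frac{C\log n}\eta\int_0^{\eta/\log n}E[r_j^2\,1\{|x_j-t-\lambda|\le\tau\}]\,dt\le\frac{C\tau\log n}\eta E[r_j^2].$$

The same bound holds at $-\lambda$. Summing over $j$ and using $\|r\|\le C$ gives $E[W]\prec h/\eta$.

*Stability of the gradient.* We use the rotation argument of Maurey and Pisier (Pisier, 1986). Write $\xi_t=\xi\cos t+\xi^*\sin t$, where $\xi^*$ is an independent copy of $\xi$, chosen so that $\xi'=\xi_\varphi$ with $\varphi=\arccos\rho\le Ch/\eta$. For a Lipschitz function $f_0$,

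$$f_0(\xi')-f_0(\xi)=\int_0^\varphi\nabla f_0(\xi_t)^T\dot\xi_t\,dt .$$

For each $t$, $\dot\xi_t\sim\mathcal N(0,\eta^2I)$ is independent of $\xi_t$. By Jensen's inequality, for all real $y$,

$$E\exp[y\{f_0(\xi')-f_0(\xi)\}]\le\exp\{Cy^2h^2\operatorname{Lip}(f_0)^2\}.\tag{12}$$

In particular, $\|x(\xi')-x(\xi)\|_\infty\le\tau$ with probability at least $1-n^{-8}$. On that event, the two active sets differ only at indices counted in $W$. Expression (11) now gives

$$E\|a(\xi')-a(\xi)\|^2\prec h/\eta .$$

*The averaging error.* Almost everywhere, $\nabla f=a-v$. Let $f=\sum_kf_k$ be the Hermite decomposition. Then

$$E\big(f(\xi)-E[f(\xi')\mid\xi]\big)^2=\sum_{k\ge1}(1-\rho^k)^2E[f_k^2],$$

$$\eta^2E\|a(\xi')-a(\xi)\|^2=2\sum_{k\ge2}k(1-\rho^{k-1})E[f_k^2].$$

For $k\ge2$ we have $(1-\rho^k)^2\le2k(1-\rho)(1-\rho^{k-1})$. Also $1-\rho\le2h^2/\eta^2$ and $E[f_1^2]\le C\eta^2$. The first sum is therefore at most

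$$Ch^4/\eta^2+2h^2E\|a(\xi')-a(\xi)\|^2\prec h^3/\eta .\qquad∎$$

### A.5. Proof of proposition 1

Put $d=|J|$, $\varsigma=(q/N)^{1/2}\prec n^{-1/2}$ and $\mu_1=(1+\mu)/2$.

If one draw of $V$ uses $k$ blocks, one draw after a round uses at most $Kk+3T$. There are $K$ rounds and $O(T)$ stored draws, which gives the count of blocks.

By Markov's inequality, a stored draw of any sampler $V$ is within $3\nu(V)$ of its mean in the maximum norm, except with conditional probability $d3^{-q}\le n^{-9}$. Bernstein's inequality on a net of the unit sphere gives

$$\|\hat M-M_J\|\le C\{(d+\log n)/N\}^{1/2}\prec\theta$$

for the stored $\hat M$, except with probability $n^{-9}$. We work on the intersection of these events.

*Linear steps.* Let $H$ be a random vector independent of a block. Given $H$, each projection of $G(H)-M_JH-\gamma_J$ on a unit vector is an average of $N$ independent centred variables, with sub-exponential norm at most $C(1+\|H\|)$. Its $L_q$-norm is at most $C\varsigma(1+\|H\|)$.

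By Minkowski's inequality, the $L_q$-norm of $\|H-EH\|$ is at most $\sqrt d\,\nu(H)$. Since $\varsigma\sqrt d\to0$,

$$\nu\{G(H)\}\le\mu_1\nu(H)+C\varsigma(1+\|EH\|).\tag{13}$$

In the same way, $\nu(\hat MH)\le\mu_1\nu(H)+C\varsigma\|EH\|$. The absolute values of the coefficients in $\Lambda$ sum to at most 2, so

$$\nu(\Lambda)\le C\varsigma\|e\|,\qquad\|E\Lambda-Re\|\le\mu^{2T}\|e\|.\tag{14}$$

*The Taylor step.* Suppose that $V$ has mean $m$ and $\nu(V)\prec n^{-1/2}$. By independence, $E\Psi$ is the Taylor polynomial of $\psi$ at $u$, evaluated at $m$. Hence

$$\|E\Psi-\psi(m)\|\prec\sqrt d\,h^{-K}\nu(V)^{K+1}\prec\theta^K\le n^{-2}.\tag{15}$$

Put $H_i=V_i-u$. Each coordinate of $H_i$ has $L_q$-norm at most $4\nu(V)$. The centred product $H_1\circ\cdots\circ H_k-EH_1\circ\cdots\circ EH_k$ is the sum over $i\le k$ of

$$EH_1\circ\cdots\circ EH_{i-1}\circ(H_i-EH_i)\circ H_{i+1}\circ\cdots\circ H_k .$$

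Given $H_{i+1},\dots,H_k$, a projection of this term is a linear form in $H_i-EH_i$. Apply the definition of $\nu(V)$, and then apply Minkowski's inequality to the norm of the coefficient vector. This gives $\nu(H_1\circ\cdots\circ H_k)\le k4^{k-1}\nu(V)^k$. Summing over $2\le k\le K$,

$$\nu\{\Psi-\psi'(u)\circ V_1\}\prec\theta n^{-1/2},\qquad\nu(\Psi)\prec n^{-1/2}.\tag{16}$$

*One round.* Suppose also that $\ell=\|m-g\|\prec1$, and note that $\|g\|\prec1$. Let $m_t=EV^{(t)}$. We show by induction that $\|m_t-g\|\le\ell+1$.

While this bound holds, the argument of $G$ in step (ii) has a mean of norm $\prec1$, uniformly in $t$. By expressions (13), (14) and (16),

$$\nu(V^{(t+1)})\le\mu_1\nu(V^{(t)})+\nu_0,$$

where $\nu_0\prec n^{-1/2}$ does not depend on $t$. Thus $\nu(V^{(t)})\prec n^{-1/2}$ uniformly in $t$.

Let $D_t^*$ be defined like $D_t$, with $(m,m_t)$ in place of $(u,u_t)$. Then $D_t^*(m_t-m)=\psi(m_t)-\psi(m)$. The bound on $\psi''$ gives $\|D_t-D_t^*\|\le\theta'$, where $\theta'\prec\theta$ does not depend on $t$.

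By linearity,

$$m_{t+1}=M_J\{E\Psi+D_t(m_t-m)\}+\gamma_J+E\Lambda .$$

Subtract equation (8) and use expressions (14) and (15). For some $\ell_0\prec n^{-2}$,

$$\|m_{t+1}-g\|\le(\mu+\theta')\|m_t-g\|+\theta'\ell+\ell_0 .$$

This closes the induction, and it gives $\|m_T-g\|\prec\theta\ell+n^{-2}$. After $K$ rounds, $\|EV-g\|\prec n^{-2}$ and $\nu(V)\prec n^{-1/2}$. Expressions (15) and (16) now prove part (a).

*The final correction.* We have $\|\hat D-\tilde D\|\prec\theta$ and $\|\hat M-M_J\|\prec\theta$, so $\|\hat a-\tilde a\|\prec\theta$. Put $H_g=V_1-g$ and $H_b=\Psi-b$. Using $(I-\tilde DM_J)\tilde a=v+\tilde Dw_J$, the error in part (b) equals

$$(\tilde a-\hat a)^T(I-M_J\tilde D)H_g+(w_J+M_J\hat a)^T(H_b-\tilde DH_g)+\hat a^T(\Lambda-Re)+\{\hat a^T\Delta(\Psi)-\tilde a^T\Delta(b)\}.$$

The vector $\hat a$ is determined by the stored values, and the means of $H_g$ and $H_b$ have norm $\prec n^{-2}$. By expressions (14) and (16), each of the first three terms has $L_2$-norm $\prec\theta n^{-1/2}$.

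Given $\Psi$, the last term is a centred average over $\mathcal I$. Its second moment is at most

$$Cn^{-1}\{\|\hat a-\tilde a\|^2(1+\|b\|^2)+E\|H_b\|^2\}\prec n^{-1}(\theta^2+d/n)\prec\theta^2/n .\qquad∎$$

### A.6. Proof of theorem 1

Until the last paragraph, probabilities include $\omega$. Every set $J_k$ is independent of $\omega$ and has size $\prec\lambda^{-2}\le n^{1-2\epsilon}$. We discard events of total probability $O(n^{-6})$. After doing so, we may assume that

- $\|\omega\|_\infty\le\lambda/16$ and $\|\omega_{J_T}\|_\infty\le\eta\log n$;
- all coordinates of all vectors $U$ and $\zeta$ are at most $5\sqrt{\log n}$ in absolute value;
- the conclusions of proposition 1 hold in every application.

The conditions of proposition 1 follow from lemma 3, because $\|\psi(0)\|+\|h\zeta\|\prec h/\lambda\le1$. In step 2 we have $h/\lambda\le h/\eta\le n^{-3\epsilon/4}$, so part (b) of the proposition also applies. Below, *with high probability* means outside an event of probability $O(n^{-8})$. There are $O(n)$ such events.

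*Screening.* Condition on $J=J_k$. By identity (6) with $\rho=0$, the vector $Mb+\gamma\in\mathbb R^p$ has the law of $z^\circ(\Gamma)+hMB$. Its mean is $\bar z$, and its coordinates are $\eta/(1-\mu)$-Lipschitz in $(A,B,\zeta)$. As in lemma 1, it is within $\lambda/16$ of $\bar z$ in the maximum norm, with high probability.

The rows of $M$, restricted to the columns in $J$, have norms at most 1, and their squared norms sum to at most $|J|$. Hence

$$E\|M(\Psi-E\Psi)\|_\infty^q\le|J|\,\nu(\Psi)^q .$$

With high probability, therefore, $\|M(\Psi-b)\|_\infty\prec n^{-1/2}$ and $\|\Psi\|\prec1$. Bernstein's inequality then gives, with high probability,

$$\|G(\Psi)-M\Psi-\gamma\|_\infty\prec\{\log(np)/n\}^{1/2}\le n^{-\epsilon}\lambda .$$

Let $\beta^k$ solve problem (1) restricted to $J_k$, and put $z^k=M\beta^k+\gamma$. By expression (4), $\|z^k-\bar z\|_\infty\le\lambda/16$ with high probability. Combining these bounds gives $\|G(\Psi)-z^k\|_\infty\le\lambda/4$.

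Since $\|z^k\|\le C$, at most $C\lambda^{-2}$ coordinates of $G(\Psi)$ exceed $\lambda/2$ in absolute value. All of them are selected, so

$$J_{k+1}\supset\{j:|z_j^k|>3\lambda/4\}.\tag{17}$$

We now use the standard convergence argument for proximal gradient steps. Let $\mathcal L$ be the objective in problem (1) minus its minimum, and put $\beta_j^+=S_{\lambda_j}(z_j^k)$. By inclusion (17), $\beta^+$ is supported in $J_{k+1}$. It minimizes the 1-strongly convex function $\mathcal L(y)+\frac12(y-\beta^k)^TM(y-\beta^k)$. Thus

$$\mathcal L(\beta^k)-\mathcal L(\beta^+)\ge\tfrac12(1-\mu)\|\beta^+-\beta^k\|^2 .$$

Also, $-M(\beta^+-\beta^k)$ is a subgradient of $\mathcal L$ at $\beta^+$. Strong convexity of $\mathcal L$ gives $\mathcal L(\beta^+)\le C\|\beta^+-\beta^k\|^2$. Hence

$$\mathcal L(\beta^{k+1})\le\mathcal L(\beta^+)\le(1-c)\mathcal L(\beta^k).$$

The initial value is at most $\mathcal L(0)\le C$, so $\|z^{T-1}-z\|\le\lambda/8$. Every active index has $|z_j|>15\lambda/16$. By inclusion (17), $J_T$ therefore contains the support of $\beta$.

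From now on condition on $J=J_T$. On the retained events, $\beta=\beta^\circ(\xi)$, $\vartheta=f(\xi)$ and $a=a(\xi)$.

*The average of the smooth solutions.* For one replication put $\tilde\vartheta=v^Tg+w^Tb$, and let $\beta'=\beta^J(\kappa,\Gamma)$. By identity (6), the law of $\tilde\vartheta$ given $\omega$ is that of

$$v^T(M\beta'+\gamma)+w^T\beta'+h\{v^T(M_JB+R\zeta)+w^TB\}.$$

This is $Ch$-Lipschitz in $(A,B,\zeta)$, so its conditional variance is at most $Ch^2$. The last term has mean 0. By expression (4), the sum of the first two terms equals $f(\xi')$ with high probability, and both quantities have second moments $\prec1$. The Cauchy–Schwarz inequality gives

$$E\big|E[\tilde\vartheta\mid\omega]-E[f(\xi')\mid\xi]\big|\prec n^{-4}.$$

Given $\omega$, the values $\tilde\vartheta_1,\dots,\tilde\vartheta_n$ from the replications are independent. By lemma 4,

$$E\Big|\frac1n\sum_{l=1}^n\tilde\vartheta_l-f(\xi)\Big|\prec\frac h{\sqrt n}+n^{-1/2-\epsilon/8}\prec n^{-1/2-\epsilon/8}.\tag{18}$$

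*The linear term.* Use expressions (4), (6) and (12), and the fact that the coordinates of $\xi'-\xi$ have variance at most $4h^2$. In each replication, with high probability,

$$\|g-z^\circ(\xi)_J\|_\infty\le\tau/2,\qquad\|b-\beta^\circ(\xi)\|\prec h\sqrt{|J|}\prec\theta .$$

Moreover, $|\kappa_j-\lambda_j|\le2h^2\log(n)/\eta\le h$ for $j\in J$.

Consider an index with $||x_j(\xi)|-\lambda|>\tau$. There are two cases.

- If $|z_j|\le\lambda/2$, then $\beta_j=0$ and $|g_j|\le\kappa_j-h\log n$.
- Otherwise $z_j$ has sign $s_j$, and $|x_j(\xi)|-\lambda=|z_j|-\lambda_j$. This differs from $|g_j|-\kappa_j$ by at most $\tau/2+h$.

In both cases lemma 3 gives $|\tilde D_{jj}-D_{jj}|\le1/n$. By expression (11),

$$\|\tilde a-a\|^2\le C(W+n^{-2}).$$

Given $\omega$ and the auxiliary normal vectors, the variable $\tilde a^T\Delta(b)-a^T\Delta(\beta)$ is a centred average over $\mathcal I$. Its second moment is $\prec(W+\theta^2)/n$. By lemma 4, $E[W]\prec\theta^2$.

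*Conclusion.* Average this bound and proposition 1, part (b), over the replications by the triangle inequality. No independence between the estimates is needed. Together with expression (18), this shows that

$$\sqrt n\,|\hat\vartheta-\vartheta-a^T\Delta(\beta)|$$

has expectation $\prec n^{-\epsilon/8}$ on the retained events. The variable $a^T\Delta(\beta)$ is the centred average in part (a).

The sample standard deviation is a seminorm. Replacing $(\hat a,\Psi)$ by $(a,\beta)$ therefore changes $\hat\sigma$ by an amount whose expectation on the retained events is $\prec\theta$. The $Z_i$ have bounded fourth moments, so their sample standard deviation differs from $\sigma$ by $O(n^{-1/4})$ in expectation.

By Markov's inequality, the bounds in part (a) fail with joint probability $\prec n^{-\epsilon/10}$, which is at most $\delta_n^2$. Let $\Omega$ be the set of $\omega$ for which the conditional probability of failure is at most $\delta_n$. A second use of Markov's inequality proves part (a).

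For $\vartheta=z_j$ we have $\frac12\le\|a\|\le(1-\mu)^{-1}$, and

$$\sigma^2\ge E[(a^TX)^2\operatorname{var}(Y\mid X)]\ge(1-\mu)/(4L^2).$$

Part (b) follows from part (a), the Berry–Esseen theorem and the fact that $S_{\lambda_j}$ is non-decreasing and 1-Lipschitz. ∎

### A.7. Proof of theorem 2

In each part we construct two priors on $P$. The induced laws of the data have total variation distance $o(1)$. Under the two priors, $\beta_1$ lies on opposite sides of a fixed number, at distance at least $cr_n$, with probability tending to 1. The theorem then follows by using $\hat\beta_1$ as a test between the priors.

*Part (a).* We use moment matching (Lepski *et al.*, 1999) in the form of lemma 1 of Cai and Low (2011). For each even $k$, there are symmetric laws $\pi_0$ and $\pi_1$ on $[-1,1]$ with equal moments up to order $k$ and

$$\int t_+\,d\pi_1-\int t_+\,d\pi_0\ge c/k .$$

Let $\bar m$ be the midpoint of these two integrals. Put

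$$d=\lfloor\lambda^{-2}\rfloor,\qquad k=2\lceil\log_2d\rceil,\qquad\sigma_0=\frac{\sqrt{1-\mu}}{3\sqrt n},\qquad t_0=\sigma_0\sqrt{k/11}.$$

Our conditions give $t_0\le\lambda/4$, $t_0\sqrt d<1$ and $d+1\le n$.

Let $M_{1j}=M_{j1}=\mu/\sqrt d$ for $2\le j\le d+1$, and let all other entries be 0. Take $X\sim\mathcal N(0,I-M)$, and let $Y$ be $X^T\Sigma^{-1}\gamma$ plus independent standard normal noise. Under prior $i$, draw $V_2,\dots,V_{d+1}$ independently from $\pi_i$ and put

$$\gamma_1=1+\lambda_1^0-\mu\sqrt d\,t_0\bar m,\qquad\gamma_j=\lambda_j^0+t_0V_j-\mu/\sqrt d\quad(2\le j\le d+1).$$

The other coordinates of $\gamma$ are 0. Since $\|\gamma\|\le C$, assumption 1 holds.

The Hermite expansion of a normal likelihood ratio bounds the total variation distance between the two laws of $t_0V_j+\mathcal N(0,\sigma_0^2)$ by

$$\Big\{\sum_{l>k}(k/11)^l/l!\Big\}^{1/2}\le2^{-k}\le d^{-2}.$$

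Restrict all vectors to the first $d+1$ coordinates, and let $\mathbf X$ be the design matrix. With probability at least $1-\exp(-n/2)$, we have $\sigma_0\|\mathbf X\Sigma^{-1}\|\le1$. On that event, the responses can be generated from one $\mathcal N(\gamma,\sigma_0^2I)$ observation: multiply it by $\mathbf X\Sigma^{-1}$, and add normal noise with covariance $I-\sigma_0^2\mathbf X\Sigma^{-2}\mathbf X^T$. The two laws of the data are therefore within $1/d+\exp(-n/2)$ in total variation.

The coefficient $\beta_1$ is the root of

$$H(y)=y-S_{\lambda_1}\Big\{\gamma_1+\frac\mu{\sqrt d}\sum_{j=2}^{d+1}S_{\lambda_j}\Big(\gamma_j+\frac{\mu y}{\sqrt d}\Big)\Big\},$$

whose slopes lie in $[1-\mu^2,1]$. At $\omega=0$,

$$H(1)=-\frac{\mu t_0}{\sqrt d}\sum_{j=2}^{d+1}\{(V_j)_+-\bar m\}.$$

Its means under the two priors have opposite signs and absolute value at least $ct_0\sqrt d/k\asymp r_n$. Its standard deviation is at most $t_0=o(r_n)$.

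The perturbation $\omega$ changes $H(1)$ by at most $|\omega_1|+d^{-1/2}\sum_{j=2}^{d+1}|\omega_j|$. This is at most $2\eta\sqrt d$ with probability tending to 1, which is less than half the absolute mean if the constant in the bound on $\eta$ is small. Thus $\beta_1$ lies on opposite sides of 1, at distance at least $cr_n$.

*Part (b).* We adapt the construction of Cai and Guo (2017). Under the first prior, $(X,Y)$ is standard normal, so $\beta=0$.

For the second prior, put $k=\lceil n/\log p\rceil$ and $c_1=\min(\mu,\frac14)$. Draw a uniform $k$-subset $\mathcal S$ of $\{2,\dots,p\}$. Let $(X,Y)$ be centred and normal with unit variances. Let both $X_1$ and $Y$ have covariance $c_1/\sqrt k$ with each $X_j$, $j\in\mathcal S$, and let all other covariances be 0. Assumption 1 holds.

The coefficient $\beta_1$ is the root of

$$H(y)=y+S_{\lambda_1}\Big[\frac{c_1}{\sqrt k}\sum_{j\in\mathcal S}S_{\lambda_j}\Big\{\frac{c_1(1-y)}{\sqrt k}\Big\}\Big],$$

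whose slopes lie in $(0,1]$. For small $c$ we have $2\lambda\le c_1/(2\sqrt k)$. When the weights are at most $2\lambda$, it follows that $H(0)\ge c_1^2/2-2\lambda\ge c_1^2/4$. Hence $\beta_1\le-c_1^2/4$.

The alternative differs from the standard normal law only through a correlation $\sqrt2c_1$ between $(X_1+Y)/\sqrt2$ and $k^{-1/2}\sum_{j\in\mathcal S}X_j$. Let $\mathcal S'$ be an independent copy of $\mathcal S$. By Mehler's expansion, the second moment of the mixture likelihood ratio is

$$E\Big(1-\frac{2c_1^2|\mathcal S\cap\mathcal S'|}k\Big)^{-n}\le E\,p^{|\mathcal S\cap\mathcal S'|/4}\le\Big(1+\frac{kp^{1/4}}{p-1}\Big)^k .$$

The last inequality compares the hypergeometric distribution with the binomial distribution (Hoeffding, 1963). The right-hand side tends to 1, because $k\le n$ and $p\ge n^3$. The total variation distance therefore tends to 0. ∎
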